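# Locality-preserving hashing onto curved sensors

Claude

*Autonomous unpublished manuscript*

## Abstract

In compressive imaging, a random map superimposes an $n$-pixel image on a sensor of area $m\ll n$. The map should be *local*, which here means that it is continuous and distorts each pixel by a bounded factor. Ideally, any two pixels should also overlap with probability $O(1/m)$. Grant and Indyk showed that on a square sensor, some pair overlaps with probability $\Omega(m^{-1/2})$.

We ask what happens if the sensor may be any compact connected surface, with any Riemannian metric of area $m$. For sufficiently large images, the optimal overlap probability is $\Theta(1/m)$ for the sphere, projective plane, torus and Klein bottle, and $\Theta(m^{-2/3})$ for every other surface. In dimension $d$, it is $\Theta(m^{-d/(2d-1)})$ for every compact connected manifold with nonempty boundary. We also show that for $d\ge3$, the dilates of a fixed closed Riemannian manifold achieve $O(1/m)$ exactly when its universal cover is bi-Lipschitz equivalent to $\mathbb R^d$.

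## 1 Introduction

A compressive camera records a few linear measurements of an image in place of its pixels [CRT06, Don06]. One source of such measurements is hashing. Each of the $n$ pixels is sent to one of $m\ll n$ sensor cells, and each cell reports the total light that it receives. If any two pixels collide with probability at most $p$, then the expected light that a pixel picks up from the others is at most $p$ times the total. A family of maps with $p=O(1/m)$ is called *universal*. With $m=O(k)$, a logarithmic number of draws from such a family suffices to recover a $k$-sparse approximation of the image with constant probability [CM04].

An optical system can stretch or fold an image, but it cannot easily scatter the pixels. Grant and Indyk [GI13] therefore studied hashing by a random affine distortion, followed by wrapping or folding onto a square. Both variants support sparse recovery. Wrapping is universal but tears the image, while folding is continuous but not universal. They proved that this conflict is unavoidable. An approximately locally isometric map of a large image into the square has many creases, and so some adjacent pixels overlap with probability $\Omega(m^{-1/2})$.

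The tears made by wrapping would disappear if opposite sides of the square were glued together. The obstruction thus depends on the sensor. Which sensors allow hashing that is both local and universal, and how close can the others come?

### 1.1 Our Contribution

We answer this question completely for surfaces. Fix the topological type of a compact connected sensor, and let the designer choose any metric of area at most $m$. Suppose that each pixel may be distorted by a sufficiently large constant factor, and that the image has side length at least $m$.

- For the sphere, projective plane, torus and Klein bottle, the optimal collision probability is $\Theta(1/m)$. For example, the two faces of a square chip, joined along the rim, form a universal sensor.
- For every other surface, including the disc, it is $\Theta(m^{-2/3})$. The constants do not depend on the surface.

The second bound is attained by a long thin tube, which can be planted in any surface. If the tube has circumference $w$ and length $\ell$, then wrapping around it causes collisions with probability about $1/w^2$, and folding at its ends causes them with probability about $1/\ell$. Subject to $w\ell=m$, the two balance at $m^{-2/3}$.

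Our main result is that no other geometry does better (Theorem 3.1). Its only assumption on the metric is the area bound, so the sensor may have thin necks, tiny handles and unbounded curvature. The proof works in every dimension $d\ge2$. It gives the tight bound $\Theta(m^{-d/(2d-1)})$ whenever the sensor has a boundary or its fundamental group maps onto a nonabelian free group.

In Section 4 we consider sensors of a fixed shape. Flat sensors, and dilates of a fixed surface other than the four above, cannot beat $m^{-1/2}$. For $d\ge3$ we characterize the closed shapes whose dilates are universal, and the sphere is no longer among them. We do not determine the optimum over all metrics for the remaining closed manifolds of dimension $d\ge 3$.

### 1.2 Related work

Locality-preserving hashing of grids was introduced in [LS96, IMRV97]. The closest work to ours is [GI13], and we know of no earlier collision bounds for curved sensors. From that paper we take the continuous notion of collision, the random affine distortion, and the observation that creases force collisions. Counting creases cannot give our lower bound, because a very long tube needs very few of them. We also have to count collisions at every scale up to $m^{1/3}$.

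Our list of four surfaces will be familiar from Ahlfors' theory of covering surfaces [Ahl35] and from Gromov's *elliptic* manifolds [Gro99], which are those that receive a Lipschitz map of positive asymptotic degree from $\mathbb R^d$. Manin and Prywes [MP24] survey that subject, including the use of isoperimetry in the fundamental group as an obstruction. They also observe that a change of metric makes any open manifold elliptic, which parallels our planting of a tube. Those results concern the existence of a map to a fixed target, whereas we need quantitative bounds that are uniform over all metrics.

Several of our tools are classical. The quotient map from the plane to the sphere is the one underlying the Weierstrass $\wp$-function. Lemma 3.3(1) is a form of the push-forward of normal currents [FF60]. The choice of scales in Lemma 3.5 follows the spirit of Gromov's admissible balls [Gro83]. Theorem 4.2 is a relative of Zorich's theorem that locally injective quasiregular self-maps of $\mathbb R^d$ are homeomorphisms when $d\ge3$ [Zor67].

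### 1.3 Notation

Fix $d\ge2$. The *image* is $D=[0,N]^d$, and its *pixels* are its $n=N^d$ closed unit cubes with integer corners. A *sensor* is a compact connected smooth Riemannian $d$-manifold $X$, possibly with boundary. We write $\operatorname{dist}$ for its path metric and $B(y,t)$ for an open ball. Except in Section 4 and Appendix A.3, the constants in $O(\cdot)$, $\Theta(\cdot)$ and $\lesssim$ depend only on $d$ and on the distortion bound $C$ defined below.

## 2 Hashing onto tubes and closed surfaces

### 2.1 Local maps and collisions

**Definition 2.1.** *For $C\ge1$, a map $h:D\to X$ is $C$-local if, whenever $x$ and $x'$ lie in a common pixel,*
$$|x-x'|/C\le \operatorname{dist}(h(x),h(x'))\le C|x-x'|.$$

In [GI13], a map is specified at the grid points, and a pixel is sent to the convex hull of the images of its corners. Stretch is bounded above and area is bounded below. Definition 2.1 is our substitute for a general sensor, where convex hulls behave badly. For a pixel that is mapped affinely, the two conditions are equivalent up to the value of $C$.

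**Definition 2.2.** *Two distinct pixels collide under $h$ if the images of their interiors intersect. A distribution $H$ is $C$-local if it is supported on $C$-local maps. Its collision probability is*
$$p(H)=\max_{P\ne Q}\ \Pr_{h\sim H}[P\text{ and }Q\text{ collide}].$$

A $C$-local map is $C$-Lipschitz on $D$. Since $D$ is simply connected, the map lifts to any Riemannian cover of $X$. The lift is again $C$-local and has no new collisions.

### 2.2 Hashing via distortion, snapping, and projection

Let $w$ be a sufficiently large integer, and put $\ell=w^d$. Our targets are the following quotients $\mathbb R^d/\Gamma$.

**Definition 2.3.** *For the tube, $\Gamma$ is generated by the translations by $we_1,\dots,we_{d-1}$ and the reflections in the hyperplanes $y_d=0$ and $y_d=\ell$. For the four closed surfaces, $d=2$, and $\Gamma$ is generated by the translations in $2w\mathbb Z^2$ together with:*

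- *nothing further, for the torus;*
- *$y\mapsto(y_1+w,-y_2)$, for the Klein bottle;*
- *$y\mapsto-y$, for the sphere;*
- *$y\mapsto-y$ and $y\mapsto(y_1+w,w-y_2)$, for the projective plane.*

The tube is $(\mathbb R/w\mathbb Z)^{d-1}\times[0,\ell]$, of volume $w^{2d-1}$. The four surfaces have area $\Theta(w^2)$.

Every $g\in\Gamma$ has the form $g(y)=Ey+wk$, where $E$ is diagonal with entries $\pm1$ and $k\in\mathbb Z^d$. If $g$ has no fixed point, it moves every point by at least $w$. The other nonidentity elements are the *reflections* in the hyperplanes $y_d\in\ell\mathbb Z$ (for the tube) and the *half-turns* about the points of $w\mathbb Z^2$ (for the sphere and projective plane).

**Definition 2.4.** *A random distortion is a map $a(x)=Ax+\rho$, where the entries of $A-I$ are uniform in $[0,1/(2d)]$, the entries of $\rho$ are uniform in $[0,2\ell]$, and all are independent.*

Since $\|A-I\|\le1/2$, the map $a$ multiplies distances by factors in $[1/2,3/2]$. Projecting it directly to the quotient could fold a pixel onto itself. We prevent this by snapping the folds and branch points to the pixel grid. The following lemma is proved in the appendix.

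**Lemma 2.5.** *For each $\Gamma$ and $a$ as above, there is an $O(1)$-bi-Lipschitz homeomorphism $f$ of $\mathbb R^d$ with $\sup|f-a|=O(1)$, such that*
$$|f(x)-gf(x')|\gtrsim|x-x'|$$
*for all $g\in\Gamma$ and all $x,x'$ in a common pixel.*

Thus $f$, followed by the projection to $\mathbb R^d/\Gamma$, is $O(1)$-local. Let $H_\Gamma$ be the distribution of this map.

### 2.3 Collision guarantees

**Lemma 2.6.** *For every $N$, we have $p(H_\Gamma)=O(w^{-d})$.*

*Proof.* Suppose that the pixels with centers $z\neq z'$ collide. Since $f$ is injective and close to $a$, some nonidentity element $g(y)=Ey+wk$ satisfies
$$|a(z')-ga(z)|=O(1).\tag{1}$$
In particular, each of the $d$ numbers $a_i(z')-E_{ii}a_i(z)$ is within $O(1)$ of $w\mathbb Z$. There are at most $2^d$ choices of $E$, and for fixed $E$ these $d$ numbers are independent.

*Case 1: $|z-z'|\ge w/4$.* If $E_{ii}=-1$, the $i$th number contains the summand $2\rho_i$. If $E_{ii}=1$, it contains the summand $A_{ij}(z'_j-z_j)$, where $j$ maximizes $|z'_j-z_j|$. In either case the summand is independent of the others and uniform on an interval of length $\gtrsim w$. Each of the $d$ events therefore has probability $O(1/w)$.

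*Case 2: $|z-z'|<w/4$.* By (1), $g$ moves $a(z)$ by less than $w$, so it is a half-turn or a reflection. A half-turn has $E=-I$, and the argument using $\rho$ from Case 1 applies. For a reflection, $a_d(z)+a_d(z')$ must be within $O(1)$ of $2\ell\mathbb Z$. This has probability $O(1/\ell)=O(w^{-d})$. $\square$

**Theorem 2.7.** *There is a constant $C_0=C_0(d)$ such that the following hold for all $m$ sufficiently large in terms of $d$.*

1. *Every compact connected smooth $d$-manifold has a metric of volume at most $m$ that admits, for every $N$, a $C_0$-local distribution $H$ with $p(H)=O(m^{-d/(2d-1)})$.*
2. *For the sphere, projective plane, torus and Klein bottle, the same holds with $p(H)=O(1/m)$.*

*Proof.* For (2), apply Lemma 2.6 with $w=\Theta(\sqrt m)$. Two of the quotients have cone points. Each is bi-Lipschitz equivalent to the corresponding round surface of the same area, and by scaling the constant does not depend on $w$.

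For (1), take $w=\Theta(m^{1/(2d-1)})$. The product of a $(d-1)$-torus and an interval embeds smoothly in $\mathbb R^d$, and hence in a coordinate ball of the manifold. Give it the flat metric of $(\mathbb R/w\mathbb Z)^{d-1}\times[-w,\ell+w]$. Extend this metric smoothly, and shrink it conformally outside the product until the remainder has volume at most $1$. The margins ensure that distances below $w$ within the middle tube are unchanged, so Lemma 2.6 applies. $\square$

## 3 Impossibility of improving on the tube

Let $F_2$ denote the free group of rank two.

**Theorem 3.1.** *Let $X$ be a sensor of volume at most $m$. Suppose that it has a connected oriented cover $X'$ of finite degree $k$ such that either $\partial X'\ne\emptyset$ or $\pi_1(X')$ maps onto $F_2$. Then every $C$-local distribution $H$ of maps from $[0,N]^d$ to $X$ satisfies*
$$p(H)+\frac1N\ \gtrsim\ (km)^{-d/(2d-1)}.$$

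**Corollary 3.2.** *Let $C\ge C_0(2)$, let $m$ be sufficiently large in terms of $C$, and let $N\ge m$. For a compact connected surface, the infimum of $p(H)$ over all metrics of area at most $m$ and all $C$-local distributions is $\Theta(1/m)$ if the surface is a sphere, projective plane, torus or Klein bottle. Otherwise it is $\Theta(m^{-2/3})$.*

The idea of the proof is to count the sheets of the image that lie above a path in the sensor. Write $p=p(H)$. Some point lies under about $n/m$ sheets. As it moves to the boundary, these sheets must cancel in pairs of opposite orientation. Creases have density $O(p)$, so a typical preimage has to travel a distance of about $1/p$ first. The path therefore has at least about $n/(mp)$ pixels above it. On the other hand, we show that a shortest path has only $O(np^{1-1/d})$ pixels above it. Where the sensor is thick, the path uses up volume, and where it is thin, nearby pixels collide.

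### 3.1 Creases and signed counts

In this subsection and the next, $h$ is a single $C$-local map into an oriented sensor $X$. Put $\kappa=C^{-d}$ and $\Lambda=C\sqrt d$. The image of a cube of side $s$ has diameter at most $\Lambda s$.

On each pixel, $h$ is a bi-Lipschitz embedding. Its Jacobian there has, almost everywhere, a constant sign $\sigma$ and absolute value in $[\kappa,1/\kappa]$. By invariance of domain, the interior of the pixel has an open image disjoint from $\partial X$. Let $Z$ be the image of all pixel boundaries. Both $Z$ and $h^{-1}(Z)$ are compact null sets.

A *crease* is a facet shared by two pixels of opposite sign. Let $K$ be the union of $\partial D$ and all creases. A pixel is *bad* if it meets $K$, and $\beta$ is the number of bad pixels. Note that $\beta\ge N^{d-1}$. Define
$$u(y)=\#\{P:y\in h(P)\},\qquad\text{so that}\qquad \kappa n\le\int_Xu\le n/\kappa.$$
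For a Lipschitz function $\eta$ on $D$ that vanishes on $\partial D$, define
$$h_*\eta(y)=\sum_{x\in h^{-1}(y)}\sigma(x)\eta(x)\quad(y\notin Z),\qquad u_\eta=\sum_P\operatorname{Lip}(\eta|_P)\,\mathbf 1_{h(P)}.$$
The appendix proves the following facts, which also hold when $X$ is an infinite cover of a sensor.

**Lemma 3.3.**

1. *The function $h_*\eta$ extends to a Lipschitz function on $X$ that vanishes on $\partial X$. It satisfies $|\nabla h_*\eta|\lesssim u_\eta$ almost everywhere. For every rectifiable path $\gamma$ from $y$ to $y'$,*
$$|h_*\eta(y)-h_*\eta(y')|\lesssim\int_\gamma u_\eta.$$
2. *If $\psi\ge0$ is Lipschitz and vanishes on $K$, then $\sigma\psi$ is Lipschitz, and $h_*(\sigma\psi)(y)\ge\sum_{x\in h^{-1}(y)}\psi(x)$ for every $y\in X$.*
3. *The two pixels that share a crease collide.*

When there are few creases, $\sigma$ is close to a slowly varying function.

**Lemma 3.4.** *There is a function $\eta$ on $D$, vanishing on $\partial D$, with $\operatorname{Lip}(\eta)\lesssim\beta/n$ and $\int_Xh_*\eta\ge\kappa n/2$.*

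*Proof.* Let $L=\varepsilon n/\beta\le\varepsilon N$, for a small constant $\varepsilon$. Extend $\sigma$ by zero outside $D$, and let $\sigma_0=\sigma\mathbf 1_{[L,N-L]^d}$. Let $\eta(x)$ be the average of $\sigma_0$ over the cube of side $L$ centered at $x$. Then $\eta$ vanishes on $\partial D$ and is $O(1/L)$-Lipschitz.

The function $\sigma$ jumps across at most $2d\beta$ facets, so $\|\sigma(\cdot+z)-\sigma\|_1\lesssim|z|\beta$ for every $z$. Also $\|\sigma_0-\sigma\|_1\le2dLN^{d-1}$. Hence $\|\eta-\sigma\|_1\lesssim L\beta=\varepsilon n$. By the area formula,
$$\int_Xh_*\eta=\int_D\eta\sigma\,|\!\operatorname{Jac}h|\ \ge\ \kappa n-\|\eta-\sigma\|_1/\kappa,$$
which is at least $\kappa n/2$ for small $\varepsilon$. $\square$

### 3.2 Pixels above a shortest path

Assume that $N$ is a power of two. For each power of two $s\le N$, tile $D$ by cubes of side $s$, called *$s$-boxes*. An $s$-box is *crowded* if its image has volume at most $\kappa s^d/2$. Let $M_s$ be the number of crowded $s$-boxes.

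**Lemma 3.5.** *Let $r$ be a power of two with $2\le r\le N$. Every shortest path $\gamma$ in $X$ satisfies*
$$\int_\gamma u\ \lesssim\ \frac n{r^{d-1}}+r\beta+\sum_{s=2,4,\dots,r}sM_s.$$

*Proof.* We first show that $u$ is roughly constant on a ball, up to the number of bad pixels above that ball. Let $\psi(x)$ be the smaller of $1$ and the distance from $x$ to $K$, and let $v=h_*(\sigma\psi)\ge 0$. Let $b(y)$ count the bad pixels whose images contain $y$.

On a pixel that is not bad, $\psi=1$. A point of $D$ lies in at most $2^d$ pixels, so Lemma 3.3(2) gives $u\le2^dv+b$ everywhere. We also have $u_{\sigma\psi}\le b$ everywhere, and $v\le u$ outside $Z$.

For a ball $W$, let $\mu(W)=\inf_Wv$, and let $\beta(W)$ count the bad pixels whose images meet $W$. A shortest path spends length at most $\Lambda$ in the image of any one pixel. Applying Lemma 3.3(1) to shortest paths from the center of $W$ shows that $v$ varies by $O(\beta(W))$ on $W$. Thus
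$$\sup_Wu\lesssim\mu(W)+\beta(W),\qquad u\ge\mu(W)\text{ almost everywhere on }W.\tag{2}$$

Next we choose a scale for each $y\in h(D)$. Let $s$ be the least element of $\{1,2,4,\dots,r\}$ with
$$\operatorname{vol}B(y,2\Lambda s)\le\kappa s^d/2,\tag{3}$$
and call $y$ *thin*. If there is no such element, put $s=r$ and call $y$ *thick*. The ball $B(y,2\Lambda)$ contains the image of a pixel, so (3) fails at $1$. In both cases, therefore, $s\ge2$ and (3) fails at $s/2$. Writing $W=B(y,2\Lambda s)$ and $W'=B(y,\Lambda s)$, we obtain $\operatorname{vol}W'\gtrsim s^d$. By (2),
$$s^d\mu(W)\lesssim\int_{W'}u.$$

If $y$ is thin, any $s$-box whose image meets $W'$ is mapped into $W$, and is crowded by (3). Hence $\int_{W'}u\lesssim s^dM_s(W)$, where $M_s(W)$ counts the crowded $s$-boxes mapped into $W$. If $y$ is thick, then $s=r$. In both cases, (2) gives
$$s\sup_Wu\ \lesssim\ \frac1{r^{d-1}}\int_Wu+r\beta(W)+sM_s(W).\tag{4}$$

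Finally, parametrize $\gamma$ by arc length. To each $t$ with $\gamma(t)\in h(D)$, attach the interval $(t-2\Lambda s,t+2\Lambda s)$, where $s$ is the scale of $\gamma(t)$. These intervals cover the compact set of such $t$. Take a minimal finite subcover $\{I_i\}$, with scales $s_i$ and balls $W_i$. By minimality, no real number lies in three of the $I_i$.

Since $\gamma$ is a shortest path, the function $\operatorname{dist}(\gamma(0),\cdot)$ maps $W_i$ into $I_i$. So no point of $X$ lies in three of the $W_i$. The same function maps the image of a pixel onto an interval of length at most $\Lambda$, and any $I_i$ that meets this interval contains one of its endpoints. So the image of a pixel meets at most four of the $W_i$. We have
$$\int_\gamma u\le\sum_i4\Lambda s_i\sup_{W_i}u,$$
and summing (4) proves the lemma. $\square$

### 3.3 The lower bound

*Proof of Theorem 3.1.* Restricting to a subcube, we may assume that $N$ is a power of two. Put $p=p(H)$ and $q=p+1/N$. Since $m\ge\kappa$, we may also assume that $q\le2^{-d}$. Let $r$ be the largest power of two not exceeding $q^{-1/d}$. Then $2\le r\le N$.

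Let $c_1$ count the colliding pairs that share a facet. For $s=2,4,\dots,r$, let $c_s$ count the colliding pairs that lie in a common $s$-box. Then $\mathbb E c_1\le dnp$ and $\mathbb Ec_s\le ns^dp$, so some $h$ satisfies
$$rc_1+\sum_{s=2,4,\dots,r}s^{1-d}c_s\lesssim rnp.$$
Lift this map to $X'$, which does not increase the counts. From now on, write $X$ for $X'$, $h$ for the lift, and $m$ for $km$.

Lemma 3.3(3) gives $\beta\lesssim c_1+N^{d-1}\lesssim nq$. In a crowded $s$-box, the pixels that collide with no other pixel of the box have disjoint open images, each of volume at least $\kappa$. There are thus at most $s^d/2$ of them, and the box contains at least $s^d/4$ colliding pairs. So $M_s\le4c_s/s^d$. By Lemma 3.5, every shortest path satisfies
$$\int_\gamma u\lesssim nr^{1-d}+rnq\lesssim nq^{1-1/d}.\tag{5}$$

Take $\eta$ from Lemma 3.4, so that $u_\eta\lesssim qu$. Choose $y\notin Z$ with $h_*\eta(y)\ge\kappa n/(2m)$. It suffices to prove that
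$$h_*\eta(y)\lesssim nq^{2-1/d},\tag{6}$$
since then $q^{(2d-1)/d}\gtrsim1/m$.

*Case 1: $\partial X\neq\emptyset$.* Join $y$ to a boundary point by a shortest path. The function $h_*\eta$ vanishes there, so (6) follows from Lemma 3.3(1) and (5).

*Case 2: $X$ is closed and $\pi_1(X,y)$ maps onto $F_2$.* Every loop at $y$ is homotopic to a concatenation of shortest paths. By joining the break points to $y$, we see that $\pi_1(X,y)$ is generated by loops consisting of at most three shortest paths. Two such loops $\gamma_1,\gamma_2$ must have noncommuting images $g_1,g_2\in F_2$. Noncommuting elements of a free group freely generate a subgroup. Hence the graph on $F_2$ with edges $\{g,gg_1\}$ and $\{g,gg_2\}$ is a $4$-regular forest.

In this forest, at least $2|S|$ edges leave any finite set $S$. Applying this to the superlevel sets of $|\varphi|$ shows that every finitely supported $\varphi:F_2\to\mathbb R$ satisfies
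$$\sum_g|\varphi(g)|\le\sum_{i=1,2}\sum_g|\varphi(gg_i)-\varphi(g)|.\tag{7}$$

Let $\tilde X$ be the associated cover with deck group $F_2$. Choose lifts $\tilde h$ and $\tilde y$, and put $\varphi(g)=\tilde h_*\eta(g\tilde y)$. This function is finitely supported, and $\sum_g\varphi(g)=h_*\eta(y)$. The lift of $\gamma_i$ that starts at $g\tilde y$ ends at $gg_i\tilde y$. Since $h$ is injective on each pixel, the pixel counts of $\tilde h$ over the lifts of any point $z$ sum to $u(z)$. Applying Lemma 3.3(1) to every lift of $\gamma_i$ and summing, we get
$$\sum_g|\varphi(gg_i)-\varphi(g)|\lesssim q\int_{\gamma_i}u.$$
Now (5) and (7) give (6). $\square$

*Proof of Corollary 3.2.* The upper bounds are Theorem 2.7. Any surface other than the four listed has an oriented cover of degree at most two that has a boundary or is closed of genus at least two. In the latter case its fundamental group maps onto $F_2$. So Theorem 3.1 applies, and the term $1/N\le1/m$ is negligible.

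For the four listed surfaces, Cauchy–Schwarz gives
$$(\kappa n)^2/m\le\mathbb E\int_Xu^2\le(n+n^2p(H))/\kappa.$$
Since $n\ge m^2$, it follows that $p(H)\gtrsim1/m$. $\square$

## 4 Sensors of a fixed shape

The proportions of the optimal tube change with $m$. In this section we consider flat sensors, and the dilates $wX$ of a fixed sensor $X$, in which all distances are multiplied by $w$. The volume of $wX$ is $m=\Theta(w^d)$. For dilates, constants may also depend on $X$.

**Proposition 4.1.** *Every $C$-local distribution into a domain of $\mathbb R^d$ of volume $m$ satisfies $p(H)+1/N\gtrsim m^{-1/d}$. For $d=2$, the same holds for the dilates of a fixed surface that has a boundary or has negative Euler characteristic.*

*Proof.* In each case the sensor has an oriented cover on which
$$\int|F|\lesssim m^{1/d}\int|\nabla F|$$
for all compactly supported Lipschitz functions $F$ that vanish on the boundary. For a domain, this follows from the Euclidean isoperimetric inequality. For a fixed surface with boundary, it is the rescaled Poincaré inequality on a cover of degree at most two. In the remaining case, the universal cover of $X$ is bi-Lipschitz equivalent to the hyperbolic plane, where $\int|F|\le\int|\nabla F|$.

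Lift $h$ and take $F=h_*\eta$ from Lemma 3.4. Lemma 3.3(1) gives $\int|\nabla F|\lesssim\beta$, so $n\lesssim m^{1/d}\beta\lesssim m^{1/d}(c_1+N^{d-1})$. Now take expectations. $\square$

In the plane, branch points are isolated, and they cause few enough collisions for the sphere to be universal. In higher dimensions, branching occurs in codimension two and is too costly. The next theorem makes this precise.

**Theorem 4.2.** *Let $X$ be a closed sensor of dimension $d\ge3$, with universal cover $Y$.*

1. *If $Y$ is bi-Lipschitz equivalent to $\mathbb R^d$, then there is a $C$ such that, for all large $w$ and all $N$, some $C$-local distribution into $wX$ has $p(H)=O(w^{-d})$.*
2. *Otherwise, for every $C$ there is a $c>0$ such that every $C$-local distribution into $wX$ with $w\ge1/c$ and $N\ge w/c$ has $p(H)\ge cw^{-2}$.*

Thus a fixed closed shape either is universal or has collision probability $\Omega(m^{-2/d})$. The second part rests on the following lemma, proved in the appendix.

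**Lemma 4.3.** *Suppose that there is a sequence of $C$-local distributions into dilates $wX$ with $w\to\infty$, $N/w\to\infty$ and $w^2p(H)\to0$. Then every finite subset of $Y$ has a $2C$-bi-Lipschitz embedding in $\mathbb R^d$.*

*Proof of Theorem 4.2.* For (1), rescaling gives bi-Lipschitz homeomorphisms $\Phi:\mathbb R^d\to wY$ with a constant independent of $w$. Let $a$ be as in Definition 2.4, but with $\rho$ uniform in $[0,Nw^d]^d$. Let $h$ be $\Phi\circ a$ followed by the covering map. It is $O(1)$-local for large $w$, because the injectivity radius of $wX$ is $\gtrsim w$.

Transport the deck group to $\mathbb R^d$ by $\Phi$. It acts by uniformly bi-Lipschitz maps, and its orbits are $\Omega(w)$-separated. If the pixels with centers $z,z'$ collide, then $a(z')$ is within $O(1)$ of a point of the orbit of $a(z)$ other than $a(z)$ itself. This forces $t=|z-z'|\gtrsim w$.

The pair $(A,a(z))$ is within total variation distance $O(w^{-d})$ of the independent pair $(A,\rho)$. At this cost we may regard $a(z)$ as fixed. The vector $A(z'-z)$ has density $O(t^{-d})$ and length at most $2t$, so only $O((t/w)^d)$ orbit points are within reach. The collision probability is therefore $O(w^{-d})$.

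For (2), suppose that no such $c$ exists. Then Lemma 4.3 applies. Translate the embeddings so that they send a base point to the origin. A diagonal argument over a countable dense set gives a $2C$-bi-Lipschitz embedding of $Y$ in $\mathbb R^d$. Its image is closed because $Y$ is complete, and open by invariance of domain. The embedding is thus onto, a contradiction. $\square$

## A Appendix

### A.1 Proof of Lemma 2.5

For any $O(1)$-bi-Lipschitz $f$ and large $w$, the required inequality holds when $g$ is the identity or has no fixed point. So only reflections and half-turns need attention. For the torus and Klein bottle, take $f=a$. In the other cases we take $f=a\circ\phi$ for a suitable $\phi$.

*The tube.* Let $e=(1,\dots,1)$, and write points as $z+te$ with $z\perp e$. For $j\in\mathbb Z$, the half-space $\{a_d\le j\ell\}$ has the form $\{t\le\tau_j^0(z)\}$. The functions $\tau^0_j$ are affine and $1$-Lipschitz, and $\tau^0_{j+1}-\tau_j^0\ge\ell/2$.

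Let $U_j$ be the union of the unit grid cubes contained in this half-space. Since $A$ has nonnegative entries, $U_j$ is closed under decreasing any coordinate. It follows that $U_j=\{t\le\tau_j(z)\}$ for a $1$-Lipschitz function $\tau_j$. Rounding a point up to the grid adds at most $1$ to each coordinate, so $0\le\tau_j^0-\tau_j\le1$.

On each line $z+\mathbb Re$, let $\phi$ map the parameter interval $[\tau_j(z),\tau_{j+1}(z)]$ affinely onto $[\tau^0_j(z),\tau^0_{j+1}(z)]$. The change in $t$ lies in $[0,1]$. It is $O(1)$-Lipschitz in $z$, and for large $\ell$ it is $\frac12$-Lipschitz in $t$. Hence $\phi$ is $O(1)$-bi-Lipschitz and moves points by $O(1)$.

Every pixel lies on one side of each $\partial U_j$. Its image under $f$ therefore lies on one side of each hyperplane $y_d=j\ell$. For the reflection $g$ in that hyperplane, this gives $|f(x)-gf(x')|\ge|f(x)-f(x')|$.

*The sphere and projective plane.* For each $z\in a^{-1}(w\mathbb Z^2)$, let $v_z$ be a nearest point of $\mathbb Z^2$. These points are at least $w/2-2$ apart. Let $\chi:\mathbb R^2\to[0,1]$ be a $\frac1{10}$-Lipschitz function that equals $1$ for $|x|\le10$ and vanishes for $|x|\ge20$. Put
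$$\phi(x)=x+\sum_z\chi(x-v_z)(z-v_z).$$
The summands have disjoint supports, so $\phi-\mathrm{id}$ is bounded and $\frac1{10}$-Lipschitz. Hence $f$ is a homeomorphism that multiplies distances by factors in $[1/3,2]$.

Each half-turn $g$ has center $f(v)$ for some $v=v_z$, and
$$|f(x)-gf(x')|=|f(x)+f(x')-2f(v)|.$$
If the whole pixel is within distance $10$ of $v$, the right side equals $|A((x-v)+(x'-v))|$. This is at least $|x-x'|/2$, because $x-v$ and $x'-v$ lie in a common closed quadrant. Otherwise $|x-v|\ge8$, and the right side is at least
$$2|f(x)-f(v)|-|f(x)-f(x')|\ge16/3-2\sqrt2\ge|x-x'|.\qquad\square$$

### A.2 Proof of Lemma 3.3

(1) Attach an open collar to $\partial X$, extend the metric, and extend $h_*\eta$ and $u_\eta$ by zero. Let $\omega$ be a smooth compactly supported $(d-1)$-form on the enlarged manifold. The area formula and Stokes' theorem for Lipschitz maps give
$$\int(h_*\eta)\,\mathrm d\omega=\int_D\eta\,h^*\mathrm d\omega=-\int_D\mathrm d\eta\wedge h^*\omega.$$
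Changing variables on each pixel bounds the last integral by $O(\int u_\eta|\omega|)$. So the weak gradient of $h_*\eta$ is $O(u_\eta)$, and $h_*\eta$ has a Lipschitz representative. Outside $Z$, the defining sum is continuous and therefore agrees with this representative. The representative vanishes on the collar, and so also on $\partial X$.

The sets $h(P)$ are closed and finite in number. Hence each $y$ has a neighborhood on which $u_\eta\le u_\eta(y)$, and the local Lipschitz constant of $h_*\eta$ is $O(u_\eta(y))$ at *every* point $y$. Integrating along $\gamma$ gives the last assertion.

(2) The function $\sigma\psi$ is continuous on $D$ and Lipschitz on each pixel, so it is Lipschitz. Let $x_1,\dots,x_k$ be the preimages of $y$. Choose Lipschitz functions $0\le\psi_i\le\psi$ with disjoint supports and $\psi_i(x_i)=\psi(x_i)$. The inequalities
$$h_*(\sigma\psi)\ge\sum_ih_*(\sigma\psi_i),\qquad h_*(\sigma\psi_i)(h(x))\ge\psi_i(x)$$
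hold outside $Z$ and $h^{-1}(Z)$, respectively. By continuity they hold everywhere. Evaluate the first at $y$ and the second at $x_i$.

(3) Suppose that $P$ and $Q$ share a facet and do not collide. Let $\eta$ be a Lipschitz function supported in the interior of $P\cup Q$ and equal to $1$ at the center $x_0$ of the facet. For $x\notin h^{-1}(Z)$, the value $h_*\eta(h(x))$ equals $\sigma(P)\eta(x)$ if $x\in P$, and $\sigma(Q)\eta(x)$ if $x\in Q$. Letting $x\to x_0$ from both sides gives $\sigma(P)=\sigma(Q)$. $\square$

### A.3 Proof of Lemma 4.3

Lifting the maps, we may assume that $X$ is oriented. Call a pixel *defective* if it collides with a pixel that touches it.

*Lifting paths.* We claim that $h$ is a local homeomorphism at every interior point $x$ of $D$ that lies in no defective pixel. By Lemma 3.3(3), there are no creases near $x$. For a small bump function $\psi$ at $x$, Lemma 3.3(2) shows that $h_*(\sigma\psi)$ is positive near $h(x)$. It vanishes outside $h(\operatorname{supp}\psi)$, so $h$ is open on the set of such points $x$. If two distinct points close to $x$ had the same image, then by openness two such points would have a common image outside $Z$. Two pixels containing $x$ would then collide. This proves the claim.

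Now let $Q'$ be a cube made of pixels. Let $\alpha$ be a path of length $\lambda$ that starts at $h(x_0)$ and avoids the images of the defective pixels of $Q'$. Suppose that $x_0\in Q'$ is at distance more than $C\lambda$ from $\partial Q'$. Then $\alpha$ has a unique lift through $h$ starting at $x_0$, of length at most $C\lambda$. Indeed, any point shares a pixel with all sufficiently close points. So a partial lift is $C$-Lipschitz in the arc length of $\alpha$, stays inside $Q'$, and can always be continued.

*A random two-dimensional test set.* Fix $y_1,\dots,y_k\in Y$, and allow constants to depend on these points. Choose smooth paths $\alpha_i$ from $y_1$ to $y_i$. Since $Y$ is simply connected, for each $i<j$ there is a Lipschitz map $T_{ij}:[0,1]^2\to Y$ with the following properties: the paths $T_{ij}(\cdot,s)$ all start at $y_1$, they deform $\alpha_i$ into $\alpha_j$, and their endpoints trace a shortest path from $y_i$ to $y_j$.

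Choose finitely many smooth vector fields $V_l$ on $X$ that span every tangent space, and lift them to $Y$. Put $\Psi(y)=\exp_y(\sum_l\xi_lV_l(y))$, where $\xi$ is uniform in a small ball about $0$. If the ball is small enough, then $\Psi$ is always a $2$-bi-Lipschitz diffeomorphism of $Y$, and $\xi\mapsto\Psi(y)$ is a submersion, uniformly in $y$. The projection of $\Psi(y)$ to $X$ then has a density bounded independently of $y$.

Let $T\subset wX$ be the union of the projected images of the maps $\Psi\circ T_{ij}$. Cut $[0,1]^2$ into $O(w^2)$ squares of side at most $1/w$. Each has an image of diameter $O(1)$ in $wX$, which meets a given set $h(P)$ with probability $O(w^{-d})$. Hence
$$\Pr_\xi[T\cap h(P)\ne\emptyset]=O(w^{2-d}).\tag{8}$$

*Choosing the map.* Let $R$ be a large constant. Take concentric cubes $Q\subset Q'\subset D$, made of pixels, with sides $\lceil Rw\rceil$ and $3\lceil Rw\rceil$. The expected number of defective pixels in $Q'$ is $O(R^dw^dp(H))=o(w^{d-2})$. Fix a map $h$ that has at most the expected number. By (8), $T$ avoids their images with probability $1-o(1)$.

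For large $w$, the restriction of $h$ to $Q$ has $O((Rw)^{d-1})$ bad pixels. Lemmas 3.3 and 3.4 give a function $F$ on $wX$ that vanishes outside $h(Q)$ and satisfies
$$\int F\gtrsim(Rw)^d,\qquad\int|\nabla F|\lesssim(Rw)^{d-1}.$$
Let $\bar F$ be its mean. The Poincaré inequality on $wX$ gives
$$\bar F\cdot\operatorname{vol}(wX\setminus h(Q))\le\int|F-\bar F|\lesssim w\int|\nabla F|\lesssim\frac1R\int F.$$
So $h(Q)$ misses only an $O(1/R)$ fraction of $wX$. Taking first $R$ and then $w$ large, we can fix $\xi$ so that $T$ avoids the images of the defective pixels of $Q'$, and $\Psi(y_1)$ projects to $h(x_0)$ for some $x_0\in Q$.

*The embedding.* The paths $\Psi\circ T_{ij}(\cdot,s)$ have length $O(w)$ in $wX$, with a constant independent of $R$. For large $R$, they all lift through $h$ from $x_0$. The lifts are unique and uniformly Lipschitz, so by Arzelà–Ascoli they depend continuously on $s$.

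Let $x_i$ be the endpoint of the lift of $\Psi\circ\alpha_i$. Then $x_i$ and $x_j$ are joined by a lift of $\Psi\circ T_{ij}(1,\cdot)$, and so
$$|x_i-x_j|\le2Cw\operatorname{dist}_Y(y_i,y_j).$$
Conversely, the lift $\tilde h:D\to wY$ with $\tilde h(x_0)=\Psi(y_1)$ is $C$-Lipschitz and sends each $x_i$ to $\Psi(y_i)$. Therefore
$$|x_i-x_j|\ge w\operatorname{dist}_Y(y_i,y_j)/(2C).$$
The map $y_i\mapsto x_i/w$ is the required embedding. $\square$
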